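\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\halt}{\mathrm{halt}}

\title{Undecidability of Underfitting under Rounding, Noise, and Random Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that whether gradient descent will ever stop underfitting is undecidable for one fixed neural network, even when training is randomized and inexact. The learner is a fully connected two-layer network with squared ReLU activations, Gaussian initial weights, and the logistic loss. From a Turing machine we compute a linearly separable dataset which, with probability close to one, the network fits if and only if the machine halts. The outcome is unchanged by floating-point rounding with a fixed mantissa length, by gradient noise, by weight decay, by varying the learning rate, and by small perturbations of the data. Consequently no algorithm can estimate the probability of underfitting, even if it may fail on a set of datasets of measure zero. The weights in our construction grow without bound, and we show that they must.
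\end{abstract}

\section{Introduction}

A learning algorithm underfits when its error on the training data stays high, and the practical question is whether more training will help. Sehra, Flores, and Monta\~nez \cite{sehra} showed that no procedure answers this question for all learning algorithms. Their proof uses a learner that contains a Turing machine and memorizes its data when that machine halts. They left two hopes standing. The question might be decidable for particular learners of fixed capacity, and one might at least bound the probability that a given learner underfits a given dataset.

There is good reason for these hopes. A system with finitely many real parameters usually simulates a Turing machine by storing the tape in ever more digits. Actual training keeps a fixed number of digits, starts from random weights, and sees imprecise data. A simulation that is destroyed by these effects leaves open that training is predictable in all but exceptional cases.

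In this paper we show that undecidability survives all of them at once. We fix an ordinary network and train all of its weights by full-batch gradient descent from a Gaussian initialization. Only the dataset depends on the Turing machine. An adversary may introduce small relative errors into every arithmetic operation and every feature vector, add noise to the weights, and choose the learning rate from any range specified in advance. Training still reaches a small loss exactly when the machine halts.

The proof rests on a simple effect. When a large neuron is active on a misclassified example, a gradient step squares its magnitude and resets its direction. When it is active only on well-classified examples, it barely moves. Its direction is therefore a self-correcting finite state, and the double logarithm of its magnitude counts its moves. Relative errors have a summable effect on that count, so they never add up to a mistake.

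\section{Related Work}

Bashir et al.\ \cite{bashir} proved that overfitting is undecidable, also by placing a Turing machine inside the learner. Ben-David et al.\ \cite{bendavid} showed that learnability can be independent of the axioms of set theory, a different kind of undecidability from ours.

Several works make gradient descent compute. Chatziafratis et al.\ \cite{crw} encode polynomial-space computations in online gradient descent on simple models, using adversarially ordered data. We share their idea of placing the program in the data. Abbe and Sandon \cite{abbe} and Welper \cite{welper} emulate general learning algorithms by training specially built networks from specially chosen weights. Iterating a network whose weights are set by hand can also simulate a Turing machine \cite{siegelmann,bournez}.

On bounded state spaces, noise tends to remove such computational power \cite{maass,asarin,braverman}. On unbounded spaces, Gra\c{c}a et al.\ \cite{graca} build analytic systems that simulate Turing machines despite bounded absolute errors, which still requires more and more significant digits. Lefaucheux et al.\ \cite{lefaucheux} show that linear dynamical systems with floating-point rounding can simulate counter machines. The idea of keeping counters in orders of magnitude appears there, in a simulation that relies on the rounding rule. Our simulation tolerates arbitrary small relative errors.

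\subsection{Relation to Sehra et al.\ \cite{sehra}}

Our work takes up the questions with which that paper ends. We show that (1) underfitting is undecidable for a single standard learner with a fixed number of parameters, each having a fixed number of significant digits, (2) the probability of underfitting cannot be estimated, even on almost every dataset, and (3) undecidability of this robust kind requires unbounded weights.

Sehra et al.\ define underfitting through the information transferred from a dataset to a model. That definition needs a distribution over datasets and involves an uncomputable measure of dataset complexity. We use the training loss, so that any single model is easy to evaluate and the only difficulty lies in predicting the course of training.

\section{Background}

A dataset $d$ consists of $n$ examples with features $x_i\in\mathbb R^D$ and labels $y_i\in\{-1,+1\}$. We call an example positive or negative according to its label, and write $v_+=\max\{v,0\}$.

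\begin{definition}[Network]
A network of width $m$ has neurons $(a_j,w_j)\in\mathbb R\times\mathbb R^D$ and computes
\[
 f(x)=\sum_{j=1}^m a_j\langle w_j,x\rangle_+^2 .
\]
Its initial weights are independent standard Gaussians.
\end{definition}

The squared ReLU is used in large language models \cite{primer}. Any other initial variances, one for each layer, would change only constants below.

\begin{definition}[Underfitting]
The \textbf{training loss} of $f$ is $\frac1n\sum_i\ln(1+e^{-y_if(x_i)})$. The network \textbf{underfits} $d$ if this loss is at least $1/2$.
\end{definition}

For comparison, the zero function has loss $\ln 2$. Next, we collect the imperfections of training into one definition.

\begin{definition}[Inexact Run]\label{def:run}
Let $\varepsilon>0$ and $B\ge1$. An \textbf{$(\varepsilon,B)$-run} on $d$ computes at iteration $t=0,1,\dots$
\begin{align*}
 u_{ji}&=(\langle w_j,x_i\rangle+\Delta_{ji})_+,\\
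 f_i&=\textstyle\sum_j\mu\,a_ju_{ji}^2,\qquad r_i=1/(1+e^{y_if_i}),
\end{align*}
and replaces the weights by
\begin{align*}
 a_j'&=\gamma_ta_j+\tfrac{\eta_t}{n}\textstyle\sum_i\mu\,y_ir_iu_{ji}^2+\Delta_j,\\
 w_j'&=\gamma_tw_j+\tfrac{2\eta_t}{n}\textstyle\sum_iy_ir_ia_ju_{ji}x_{ji}+\Delta_j'.
\end{align*}
Each occurrence of $\mu$ is a separate factor in $[1-\varepsilon,1+\varepsilon]$. These factors, the learning rate $\eta_t\in[1/B,B]$, the decay factor $\gamma_t\in[1/B,1]$, and the errors are chosen arbitrarily at each iteration, subject to
\begin{align*}
 |\Delta_{ji}|&\le\varepsilon\|w_j\|\|x_i\|,\qquad \|x_{ji}-x_i\|\le\varepsilon\|x_i\|,\\
 |\Delta_j|&\le\varepsilon|a_j|+B(t+1),\\
 \|\Delta_j'\|&\le\varepsilon\|w_j\|+B(t+1).
\end{align*}
The loss at iteration $t$ is $\mathcal L_t=\frac1n\sum_i\ln(1+e^{-y_if_i})$.
\end{definition}

Without errors or decay this is gradient descent. The definition also covers gradient descent on any dataset whose feature vectors are within relative distance $\varepsilon$ of those of $d$. It covers Gaussian noise of fixed variance, with probability tending to one as $B$ grows. Finally, it covers floating-point arithmetic with an unbounded exponent and a sufficiently long fixed mantissa. There each operation has a small relative error, so each term of a computed sum is multiplied by a factor close to one \cite[Ch.~3]{higham}. These sources of error can be combined by dividing $\varepsilon$ among them.

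\begin{definition}[Counter Program, from \cite{minsky}]
A counter program acts on nonnegative integer counters. An \textbf{increment} adds one to a counter and jumps to another instruction. A \textbf{test} jumps to one instruction if a given counter is zero, and otherwise decrements it and jumps to another. One instruction halts.
\end{definition}

We use Minsky's theorem \cite[Ch.~14]{minsky} in the following form. There are a two-counter program $U$ and a computable map $M\mapsto N$ from Turing machines to natural numbers such that $U$ halts from counter values $(0,N)$ if and only if $M$ halts on the blank tape.

\section{Robust Undecidability of Underfitting}

We reduce from the halting problem. Our datasets are linearly separable, so two neurons $(a,w)$ and $(-a,-w)$ already achieve arbitrarily small loss. Any underfitting is therefore a failure of training.

\begin{thm}[The Robust Undecidability of Underfitting]\label{thm:main}
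Let $0<\delta<1/2$, and let the width $m$ be sufficiently large. There are $n$, $D$, and a set $E$ of initial weights of probability at least $1-\delta$ with the following property. For every $B\ge1$ there are $\varepsilon>0$ and a computable map from Turing machines $M$ to linearly separable datasets $d_M$, with $n$ examples in $\mathbb Q^D$, such that all $(\varepsilon,B)$-runs on $d_M$ starting in $E$ behave as follows.
\begin{enumerate}
\item[(a)] If $M$ halts, then $\mathcal L_t\le\delta$ at some iteration $t$, the same for all these runs.
\item[(b)] If $M$ does not halt, then $\mathcal L_t\ge1$ at every iteration. Moreover, at every $t\ge1$ at least $(1-\delta)n/2$ examples have $y_if_i\le0$.
\end{enumerate}
The datasets $d_M$ differ only in the length of one feature vector.
\end{thm}

The tolerance $\varepsilon$ does not depend on $M$ or on its running time. Since the errors at any one iteration may be taken to be zero, the bounds also hold for the exact loss of the stored weights.

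We first build the dataset. We then analyze one iteration, show that two iterations turn random weights into a starting configuration, and follow the simulation from there.

\subsection{The Dataset}

Let $U$ act on counters $C_1,C_2$. Add a counter $C_3$, start all three at zero, and begin with these instructions:
\begin{itemize}
\item[$q_1$:] increment $C_3$ and go to $q_2$;
\item[$q_2$:] if $C_1=0$, start $U$; otherwise decrement $C_1$ and go to $q_3$;
\item[$q_3$:] increment $C_2$ and go to $q_2$.
\end{itemize}
We will make the test in $q_2$ give the wrong answer exactly $N$ times, leaving $C_1$ at zero. This loads $N$ into $C_2$. The counter $C_3$ only collects neurons that have no other use.

The neurons will form eight groups, which we call \emph{tokens}. Three represent the counters and bear their names. The other five, $T_0,\dots,T_4$, take turns carrying the current instruction. There are three kinds of examples. \emph{Stations} set tokens in motion, \emph{beds} bring them to rest, and \emph{loaders} sort the initial neurons into tokens.

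\emph{Stations.} These have labels and are owned by tokens. Some pairs are joined by undirected \emph{wires}.

For each increment or test $q$, take a wired path of stations $(q,0),\dots,(q,19)$. The station $(q,p)$ at \emph{phase} $p$ has owner $T_{p\bmod5}$ and label $(-1)^{p+1}$. Wire $(q,19)$ to $(q',0)$, where $q'$ is the instruction following the increment or decrement.

For a test, add a second path $(q,3)',\dots,(q,19)'$, with owners and labels given by the same rule, leading to the instruction that follows a zero. Its first station is called an \emph{interrupt} and is not wired to $(q,2)$. The halting instruction has just two wired stations, $(\halt,0)$ and $(\halt,1)$.

Each way of executing an increment or test now corresponds to a \emph{route} of twenty stations. The two routes of a test share phases $0,1,2$. For each route and counter, select the phases
\begin{equation}\label{eq:schedule}
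\begin{array}{ll}
 11,16&\text{for an increment,}\\
 1,6,11,16&\text{for no change,}\\
 1,4,7,10,13,16&\text{for a decrement,}
\end{array}
\end{equation}
according to the route's effect on that counter. At each selected phase, wire the route's station to a new station of the opposite label, owned by the counter. The two routes of a test share the stations attached at phase $1$. Among these, the station of the tested counter is also wired to the interrupt.

Every wire joins opposite labels and different owners. Let $k_0=(q_1,0)$, and let $k_*$ be the station of $C_1$ attached to $(q_2,1)$. Both are negative.

\emph{Beds.} Each token owns one bed of each label. For such a bed $z$, let $W(z)$ be the set of stations with the same owner and label. For a station $k$, let $z(k)$ be its owner's bed of the opposite label. As an exception, $z((\halt,0))$ and $z((\halt,1))$ are two additional \emph{final} beds, positive and negative respectively.

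\emph{Loaders.} These form seven blocks, whose sizes are chosen in Lemma~\ref{lem:event}. Blocks $1$--$6$ are positive and block $7$ is negative. Block $b$ has a length $L_b$, a power of a large parameter $R$. Each positive block is assigned a positive bed $z_b^+$ and a negative bed $z_b^-$, as in Table~\ref{tab:blocks}.

\begin{table}[htbp]
\caption{The Loader Blocks}\label{tab:blocks}
\centering
\begin{tabular}{l|ccccccc}
Block $b$&1&2&3&4&5&6&7\\\hline
$L_b$&$R^9$&$R^8$&$R^7$&$R^6$&$R^5$&$R^4$&$R$\\
Owner of $z_b^+$&$T_1$&$T_3$&$T_1$&$T_1$&$T_1$&$T_1$&\\
Owner of $z_b^-$&$C_3$&$C_3$&$T_2$&$T_4$&$C_1$&$C_2$&
\end{tabular}
\end{table}

Lastly, add \emph{payload} stations without owners, beds, or wires. Use equally many of each label, and enough to make up at least a fraction $1-\delta$ of all examples. For a final bed $z$, let $W(z)$ be the payload stations of its label. This determines $n$.

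\emph{Features.} Let $K\ge100n$ be a power of four. For distinct examples, set $G_{il}=G_{li}=1$ except in the following cases.
\begin{enumerate}
\item For two stations that are not wired, the entry is $-1$.
\item For a station $k$, $G_{k,z(k)}=K^3$. If $k\in W(z)$, then $G_{kz}=-K$ when $k$ is an interrupt and $G_{kz}=-1$ otherwise.
\item For a loader $g$ in block $b\le6$, $G_{g,z_b^-}=K^5$, and $G_{gk}=G_{z_b^+,k}$ for $k\in W(z_b^+)$.
\item For a loader $g$ in block $7$, $G_{gk_0}=-1$, and $G_{gl}=G_{k_0l}$ for every positive example $l$.
\end{enumerate}
We realize these numbers as inner products of vectors $\xi_i$. Each pair $i<l$ has a coordinate in which $\xi_i$ equals $|G_{il}|^{1/2}$ and $\xi_l$ equals $\sgn(G_{il})|G_{il}|^{1/2}$. Each example also has a private coordinate, equal to $L_b$ for a loader in block $b$ and to $1$ otherwise. All other entries are zero. Thus $D=n+\binom n2$. Put $G_{ii}=\|\xi_i\|^2$. By inspection:
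\begin{itemize}
\item[(G1)] Every entry is at least $-K$. Distinct examples with the same label have $|G_{il}|\le K$.
\item[(G2)] For a bed $z$, $G_{zl}\ge1$ whenever $l\notin W(z)$.
\item[(G3)] For a station $k$, $G_{kk}\le2K^3$, and $G_{kl}=\pm1$ for every $l$ of the opposite label other than $z(k)$.
\end{itemize}

Let $R$ be a power of two and set
\[
 S=R^{1000},\qquad\varepsilon=1/S,\qquad\kappa=2^{16N+2}.
\]
Put $\tau_{k_*}=S^{-\kappa}$ and $\tau_i=1$ for all other examples. The dataset $d_M$ has features
\[
 x_i=\sqrt{S\tau_i}\;\xi_i .
\]
Their nonzero entries are signed powers of two, and only the length of $x_{k_*}$ depends on $M$. The private coordinates make the features linearly independent, hence linearly separable.

\subsection{One Iteration}

We choose $R$ last. The symbols $O$, $o$, and $\asymp$ (equality up to constant factors) refer to $R\to\infty$. They are uniform in $t$, in $N$, and in the run, but may depend on the quantities fixed before $R$, including $B$ and $E$.

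From now on multiply all weights by $S$, and let $u_{ji}$ denote the perturbed value of $\langle w_j,\xi_i\rangle_+$. A neuron is \emph{active} on $i$ if this value is positive, and its \emph{sign} is that of $a_j$. Definition~\ref{def:run} becomes
\begin{equation}\label{eq:f}
 f_i=S^{-2}\tau_i\textstyle\sum_j\mu\,a_ju_{ji}^2
\end{equation}
and, dropping the index $j$,
\begin{align}
 a'&=\gamma_ta+\tfrac{\eta_t}n\textstyle\sum_i\mu\,y_ir_i\tau_iu_i^2+\Delta,\label{eq:a}\\
 w'&=\gamma_tw+\textstyle\sum_i\sgn(y_ia)\beta_i\hat\xi_i+\Delta',\label{eq:w}
\end{align}
where
\[
 \beta_i=\tfrac{2\eta_t}nr_i\tau_i|a|u_i,\qquad\|\hat\xi_i-\xi_i\|\le\varepsilon\|\xi_i\|.
\]
The additive part of the error bounds is now $BS(t+1)$.

We attach to each neuron a \emph{scale} $c>0$ with $\|w\|=O(L_1c)$. Its \emph{profile} and \emph{size} are
\[
 \pi_l=\langle w,\xi_l\rangle/c,\qquad\sigma=\tfrac13\log_S(|a|c^2).
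\]
Since $\|\xi_l\|=O(L_1)$ and $L_1=S^{0.009}$, we have $u_l=c(\pi_l+o(1))_+$. The neuron is \emph{large} at iteration $t$ if $\sigma\ge1.5+t/100$ and both $\log_S|a|$ and $\log_Sc$ lie in $[0.99\sigma,1.01\sigma]$. We write $v\approx v'$ when $v/v'$ lies within $o(1)$ of $[0.9,1.1]$.

\begin{definition}[Asleep and Awake]
A neuron is \textbf{asleep in bed $z$} if its sign is $y_z$, if $\pi_l\approx-G_{zl}$ for $l\in W(z)$, and if $\pi_l\le-0.9+o(1)$ for all other $l$. It \textbf{waits} at the stations of $W(z)$.

A neuron is \textbf{awake at station $k$}, where $k$ is not a payload station, if its sign is $y_k$ and $\pi_l\approx G_{kl}$ for every $l$ of label $-y_k$. It \textbf{calls} the stations wired to $k$.

A station \textbf{fires} if it has both callers and waiters, and some caller has greater size than every waiter.
\end{definition}

\begin{lem}\label{lem:step}
Suppose that every neuron is large and is asleep or awake, and that all awake neurons have the same sign. Suppose also that wherever there are both callers and waiters, the greatest sizes on the two sides differ by at least $10^{-4}$. One iteration has these effects.
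\begin{enumerate}
\item A neuron awake at $k$ falls asleep in $z(k)$, with size $2\sigma$.
\item A sleeping neuron wakes at $k$, with size $2\sigma$, if $k\ne k_*$ is the only one of its stations to fire. The same holds if exactly two fire, an interrupt $k$ and a non-interrupt $k'$ with $z(k')=z(k)$. If only $k_*$ fires and $\kappa\le\sigma/100$, it wakes at $k_*$ with size $2\sigma-\kappa$.
\item A sleeping neuron stays asleep, with size $\sigma$, if none of its stations fires, or if only $k_*$ fires and $\kappa\ge100\sigma$. Its profile changes by $o(1)$.
\end{enumerate}
The sizes are correct to within $O(1/\log S)$, and $|\log_S(|a|/c)|$ increases by at most $O(1/\log S)$.
\end{lem}

\begin{proof}
Let $s$ be the sign of the awake neurons. A sleeping neuron is active only on stations whose label is its own sign. Hence every neuron active on an example of label $s$ has the right sign, and every neuron active on a bed of label $-s$ has the wrong sign. In particular $r_z\ge1/2$ for such a bed.

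At a station of label $-s$, the active neurons are its callers, which have the wrong sign, and its waiters, which have the right sign. Each contributes $\asymp S^{3\sigma}$ to the sum in \eqref{eq:f}. The side with the greatest size therefore dominates, and $r_k\ge1/2$ at every station that fires.

Now consider an awake neuron and an example $i$ of label $s$, or a sleeping neuron and a station $i$ of its bed that does not fire. In both cases $y_if_i\ge\frac12S^{-2}\tau_i|a|u_i^2$. As $r_i\le e^{-y_if_i}$, this gives $r_i\tau_i|a|u_i^2\le2S^2$. The example thus contributes $O(S^2/|a|)$ to \eqref{eq:a}, and
\[
 \beta_i=O(\min\{S^2/u_i,\;|a|u_i\}).
\]
This is $O(S|a|^{1/2})$ for an awake neuron and $O(S^2/c)$ for a sleeping one.

Because the neuron is large, these terms and the errors $\Delta,\Delta'$ change $a$ by $o(|a|)$. They change each $\langle w,\xi_l\rangle$ by $o(|a|c)$ for an awake neuron, and by $o(c)$ for a sleeping one. If $\kappa\ge100\sigma$, the contribution of $k_*$ is also negligible, because of the factor $\tau_{k_*}$. Taking $c'=\gamma_tc$ proves the third claim.

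For the first claim, put $z=z(k)$ and $c'=\beta_z\asymp|a|c$. Every other example $i$ of label $-s$ has $\beta_i\le3K^{-3}\beta_z$ by (G3). The old weights contribute $O(L_1^2/|a|)$ to the new profile, and replacing $\hat\xi_i$ by $\xi_i$ changes it by $O(\varepsilon L_1^2)$. Hence
\begin{equation}\label{eq:sleep}
 \pi_l'=-G_{zl}-\sum_{i\ne z,\;y_i=y_z}\frac{\beta_i}{\beta_z}G_{il}+o(1).
\end{equation}
If $l\notin W(z)$, then (G1) and (G2) give $\pi_l'\le-1+3n/K^2+o(1)$. If $l\in W(z)$, then $l$ is not wired to $k$, so $\beta_l=0$. By (G1) the sum then has absolute value at most $3n/K^2$. Finally, \eqref{eq:a} shows that $a'$ has sign $-s$ and $|a'|\asymp c^2$.

For the second claim, put $c'=\beta_k\asymp\tau_k|a|c$. The old weights are again negligible, as $\tau_k|a|\ge S$. If only $k$ fires, then $\pi_l'=G_{kl}+o(1)$. If $k'$ also fires, then $\beta_{k'}\le3\beta_k/K$, and (G3) gives $|G_{k'l}|=|G_{kl}|$ for every $l$ of the opposite label. So $\pi_l'\approx G_{kl}$ for those $l$. The sign is unchanged and $|a'|\asymp\tau_kc^2$.

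In both moves $\|w'\|=O(L_1c')$ and $|a'|/c'\asymp c/|a|$. The stated sizes follow from the estimates for $a'$ and $c'$.
\end{proof}

Each move establishes the profile and norm bounds afresh. Profile errors therefore accumulate only between consecutive moves.

\subsection{Starting from Random Weights}

Let $(a_j^0,w_j^0)$ be the initial weights before multiplication by $S$. Let $\zeta_{jg}$ be the entry of $w_j^0$ in the private coordinate of loader $g$, and put
\[
 H_g=\textstyle\sum_ja_j^0(\zeta_{jg})_+^2 .
\]
Call $g$ \emph{hot} if $y_gH_g<0$. The \emph{home} of neuron $j$ is the first block containing a hot loader $g$ with $\zeta_{jg}>0$. For a constant $Q$, let $E$ be the following event.
\begin{itemize}
\item[(E1)] Every block is home to a neuron with $a_j^0>0$ and to one with $a_j^0<0$.
\item[(E2)] Every neuron has a home.
\item[(E3)] Every initial weight has absolute value in $[1/Q,Q]$, and $|H_g|\ge1/Q$ whenever some $\zeta_{jg}$ is positive.
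\end{itemize}

\begin{lem}\label{lem:event}
For every sufficiently large $m$, the block sizes and $Q$ can be chosen so that $\Pr(E)\ge1-\delta$.
\end{lem}

\begin{proof}
Begin with $k$ loaders in each block. By the central limit theorem, $(H_g/\sqrt m)_g$ converges in distribution to $(\frac12Z+\frac{\sqrt5}2Z_g)_g$, where $Z$ and the $Z_g$ are independent standard Gaussians. Conditioning on $Z$ shows that, for large $k$ and then large $m$, every block has a hot loader with probability at least $1-\delta/4$.

For large $m$, with probability at least $1-\delta/4$, each of the $2^{7k+1}$ sign patterns of $(a_j^0,(\zeta_{jg})_g)$ occurs for some $j$. Together these events imply (E1).

Now fix $m$ and enlarge block $7$, which preserves (E1). Condition on output weights with at least one positive entry. For each $j$, every new loader independently has the same positive probability of being hot with $\zeta_{jg}>0$. Enough new loaders therefore give (E2), losing at most $\delta/4$ in probability. The dimension is now fixed, and a large $Q$ gives (E3) at the same cost.
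\end{proof}

To compare sizes, we write $\sigma=4\rho\,2^h$, with an integer \emph{level} $h$ and a \emph{rank} $\rho$ close to one. The neurons of a token will share a level. The rank of a token is the greatest rank among its neurons.

\begin{lem}\label{lem:start}
In any run starting in $E$, the neurons at iteration $2$ are large and form eight nonempty tokens. The token $T_0$ is awake at $k_0$, at level $0$. The tokens $T_1,T_3$ sleep in their positive beds, at level $-1$. The others sleep in their negative beds, at level $0$. All ranks lie within $o(1)$ of $[1,1.006]$, and the token ranks are ordered as
\begin{equation}\label{eq:ranks}
 T_1>T_3>T_2>T_4>C_1>C_2>T_0,
\end{equation}
with gaps of at least $6\cdot10^{-4}$. Every neuron has $|\log_S(|a|/c)|\le0.01$. Moreover $\mathcal L_0,\mathcal L_1\ge1$, and every negative example is misclassified at iteration $1$.
\end{lem}

\begin{proof}
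At iteration $0$, a loader $g$ in block $b$ has
\[
 u_{jg}=SL_b(\zeta_{jg}+o(1))_+,\qquad f_g=SL_b^2(H_g+o(1)).
\]
All other examples have $u_{ji}=O(S)$. Hot loaders have $r_g\ge1/2$ and force $\mathcal L_0\ge1$. Every other loader has $r_g\le e^{-S}$ or has no active neuron, and can be ignored.

Take a neuron with home $b$, and let its scale at iteration $1$ be $c=\sum_g\beta_g$, summed over the hot loaders of that block. Its new sign is the label of the block, and
\begin{equation}\label{eq:first}
 |a|\asymp S^2L_b^2,\qquad c\asymp S^2L_b .
\end{equation}
Call it \emph{direct} if its initial sign was already that label, and \emph{reversed} otherwise. The main term of its profile is $\pm\sum_g(\beta_g/c)G_{gl}$, with the plus sign for a direct neuron.

Every other example has $\beta_i=o(c)$. It contributes $o(1)$ to the profile, except that a loader $l$ in a later block $b'$ contributes $O(L_{b'}^3/L_b)$ to its own entry $\pi_l$. For $b'=7$ this is $o(1)$. For $b'\le6$ it has the same sign as the main term. At iteration $1$ there are thus four types of neurons.
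\begin{enumerate}
\item[(i)] A reversed neuron with $b\le6$ is asleep in $z_b^+$.
\item[(ii)] A direct neuron with $b\le6$ has profile $K^5+o(1)$ at $z_b^-$ and $1+o(1)$ at all other negative examples. Its profile is at least $1-o(1)$ at positive examples outside $W(z_b^+)$.
\item[(iii)] A reversed neuron with $b=7$ has profile $1+o(1)$ at $k_0$ and is inactive on all other negative examples.
\item[(iv)] A direct neuron with $b=7$ has profile $\asymp L_7^2$ at some negative loaders and $O(1)$ everywhere else.
\end{enumerate}

At every example, a neuron of block $1$, of type (i) or (ii), contributes at least a constant times $S^6L_1^4$ to the sum in \eqref{eq:f}. Only block $7$ has neurons of negative sign, and they contribute $O(S^6L_7^8)$. Therefore every negative example is misclassified and has $r_i\ge1/2$, and $\mathcal L_1\ge1$. Every positive example has $r_i\le e^{-S}$ and can be ignored in the next update.

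In that update, type (i) stays asleep. Type (ii) obeys \eqref{eq:sleep} with $z=z_b^-$ and $\beta_i\le3K^{-5}\beta_z$. For $l\in W(z)$ the term $i=l$ is now present, but (G1) and (G3) still bound the sum by $6n/K^2$. So type (ii) falls asleep in $z_b^-$. Type (iii) wakes at $k_0$. Both types double their size, as in Lemma~\ref{lem:step}.

For type (iv), let $c'$ be the sum of $\beta_g$ over the negative loaders. Then $c'\asymp|a|cL_7^2$ and $|a'|\asymp c^2L_7^4$, while all other $\beta_i$ are $o(c')$. Negative loaders have the same inner products with positive examples as $k_0$ does. So type (iv) also wakes at $k_0$.

Assign each neuron to the owner of its bed or station. By (E1) all types occur in the appropriate blocks. Put $\lambda_b=\log_SL_b$. The size in \eqref{eq:first} is $2+\frac43\lambda_b+o(1)$. Types (i)--(iii) therefore have rank $1+\frac23\lambda_b+o(1)$, and type (iv) has rank $1+\frac43\lambda_7+o(1)$. In all cases $|\log_S(|a|/c)|=\lambda_b+o(1)$. The remaining claims can be read from Table~\ref{tab:blocks}.
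\end{proof}

\subsection{The Simulation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $t=2+20\nu+p$ with $0\le p<20$, and call $\nu$ the \emph{frame}. We show by induction on $t$ that each frame executes one instruction. Until the halting instruction is reached, every token will move at least four times per frame.

\emph{Errors do not accumulate.} Each move, whether waking or falling asleep, raises a token's level by one. All levels in frame $\nu$ are thus at least $4\nu-1$. By Lemma~\ref{lem:step}, a rank changes by $O(2^{-h}/\log S)$ per iteration, which sums to $o(1)$ over the entire run. The only exception is a single waking at $k_*$, which will lower the ranks in $C_1$ by $2^{-9}$.

Similarly, $|\log_S(|a|/c)|\le0.01+O(t/\log S)$, while sizes grow exponentially in $\nu$. All neurons therefore remain large. The time between moves is bounded, so profile errors remain $o(1)$. Of two tokens, the one with the higher level has the greater size. Every tie in level below is resolved by \eqref{eq:ranks}, and $C_1$ loses all of its ties. Hence Lemma~\ref{lem:step} applies at each step, for one sufficiently large $R$ that does not depend on $M$.

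\emph{The instruction is passed on.} Measure levels relative to $8\nu$. At phase $p$, the token $T_{p\bmod5}$ is awake on the current route, with sign $(-1)^{p+1}$ and level $h_p$, where
\[
 (h_0,\dots,h_4)=(0,0,1,0,1),\qquad h_{p+5}=h_p+2 .
\]
The next token sleeps with sign $(-1)^p$ at level $h_{p+1}-1$. This agrees with Lemma~\ref{lem:start}, and it persists because each of these tokens gains two levels and changes sign once in every five iterations.

The caller has the higher level when $p\equiv0,2\pmod5$. When $p\equiv1,3,4$ the levels tie, and the caller wins because $T_1>T_2$, $T_3>T_4$, and $T_4>T_0$. So the next station fires.

Wires are undirected, so an awake token also calls backward, to the stations that lead to its own. The owner of such a station was awake one iteration earlier. It has just changed sign and no longer waits there. Backward calls therefore fire nothing.

\emph{The counters are updated.} A counter of value $v$ starts each frame asleep with negative sign, at relative level $-4v$. A successful call at phase $p$ makes it awake at $p+1$ and asleep at $p+2$, two levels higher and with the opposite sign. The phases in \eqref{eq:schedule} alternate between odd and even and are at least three apart. The counter is thus waiting for each call, and the levels compare as follows.
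\begin{itemize}
\item In an increment, the counter has levels at most $0,2$, and its callers have levels $4,6$.
\item With no change, it has levels at most $0,2,4,6$, and its caller $T_1$ has exactly those levels. Ties occur only if $v=0$.
\item In a decrement we have $v\ge1$. The counter has levels at most $-4,-2,0,2,4,6$, and its callers have levels $0,1,3,4,4,6$. The last two callers are $T_3$ and $T_1$.
\end{itemize}
The counter $C_3$ is incremented in frame $0$ and never decremented, so it meets no ties. The others lose their ties by \eqref{eq:ranks}. Every call therefore succeeds. The counter gains $4$, $8$, or $12$ levels while the reference level gains $8$, so its value becomes $v+1$, $v$, or $v-1$.

\emph{Tests take the correct branch.} The tested counter is awake at phase $2$, at level $1-4v$. It calls the interrupt, where $T_3$ waits at level $-1$. The interrupt fires exactly when $v=0$. The station $(q,3)$ fires in either case. By the second claim of Lemma~\ref{lem:step}, $T_3$ wakes at the interrupt if $v=0$ and at $(q,3)$ otherwise.

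\emph{The input is loaded.} The preceding description needs one amendment, at $k_*$. The instruction $q_2$ is reached in frames $\nu=1,3,5,\dots$, with $C_1=0$. When $k_*$ is called, the neurons of $C_1$ have size $\sigma=4\rho\,2^{8\nu}$.

If $\nu\le2N-1$, then $\kappa\ge100\sigma$, so $C_1$ stays asleep and the nonzero route is taken. The counter also misses the call at phase $4$, since its sign is still negative. At phases $7,10,13,16$ it has levels $0,2,4,6$, against callers at levels $3,4,4,6$. These four calls succeed, so its value remains zero. The instruction $q_3$ then increments $C_2$.

If $\nu=2N+1$, then $\kappa\le\sigma/100$, and the test works correctly. The new size $2\sigma-\kappa$ corresponds to rank $\rho-2^{-9}$, as anticipated. The program $U$ starts from $(0,N)$, and $k_*$ never fires again.

\emph{The outcome.} Suppose that $M$ does not halt. At every $t\ge2$, some token is awake at a station $k$. Its bed $z=z(k)$ has $-y_zf_z\ge S$ by \eqref{eq:f}, so $\mathcal L_t\ge1$. No neuron is active on the payload stations of label $-y_k$, so they have $f_i=0$. Lemma~\ref{lem:start} covers $t=0,1$. This proves (b).

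Suppose that $M$ halts. Two iterations into the halting frame, every token is asleep, and $T_0$ and $T_1$ occupy the final beds. Every example then has $y_if_i\ge0$, and every payload station has $y_if_i\ge S$. Thus $\mathcal L_t\le\delta\ln2+e^{-S}\le\delta$. The iteration depends only on $M$, which proves (a).
\end{proof}

\subsection{Consequences and a Converse}

Fix a rational learning rate. Let $P(d)$ be the probability, over the initialization, that gradient descent underfits $d$ at all iterations.

\begin{cor}\label{cor:main}
For every $0<\delta<1/2$ there is a fixed network architecture for which the following hold.
\begin{enumerate}
\item For a suitable fixed mantissa length and fixed initial weights, it is undecidable whether floating-point gradient descent, with an unbounded exponent, underfits a given dataset at all iterations.
\item No algorithm estimates $P(d)$ with error less than $1/2-\delta$. This remains true for algorithms that read real features to any precision they request and need only halt and be correct on Lebesgue-almost every dataset.
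\end{enumerate}
\end{cor}

\begin{proof}
For the first claim, choose representable initial weights in $E$ and a mantissa long enough that training is an $(\varepsilon,B)$-run. A decider applied to $d_M$ would decide whether $M$ halts.

For the second, compute a cube around $d_M$ in which every feature vector moves by relative distance at most $\varepsilon$. Throughout this cube, $P\le\delta$ if $M$ halts and $P\ge1-\delta$ otherwise. Any correct estimate thus reveals whether $M$ halts. Given an algorithm that is correct almost everywhere, simulate it in parallel on all finite prefixes of the digits of a uniform point of the cube. Stop when one answer has accumulated probability greater than $1/2$. This decides the halting problem.
\end{proof}

The same argument excludes randomized estimators that succeed with probability $2/3$ on a random point of each cube. Smoothing the input in the manner of Spielman and Teng \cite{spielman}, at relative scale $\varepsilon$, therefore does not help.

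Our weights diverge when $M$ does not halt. The next result shows that some such divergence is unavoidable. Its proof adapts the argument of Asarin and Bouajjani \cite{asarin}. Call $d$ \emph{stuck} if, with probability greater than $1/2$ over the initialization, all runs of gradient descent with additive errors of norm at most one stay in a bounded set on which the loss is at least one.

\begin{thm}[Decidability with Bounded Weights]\label{thm:bounded}
There is an algorithm that distinguishes stuck rational datasets from those with $P(d)<1/2$.
\end{thm}

\begin{proof}
The exact gradient step $\Phi$ and the loss are continuous and computable. The initial weights that eventually reach loss below $1/2$ form an effectively open set, so $P(d)<1/2$ can be confirmed in finite time.

Suppose that $d$ is stuck. One bound on the runs serves a set of initializations of outer probability greater than $1/2$. Let $V$ be the set of all points that the perturbed runs reach from these initializations. Then $V$ is bounded and contains the unit ball around every point of $\Phi(V)$.

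Let $V'$ be the union of the closed cubes of a fine rational grid that meet $V$. It has probability greater than $1/2$. By uniform continuity, the loss exceeds $1/2$ on $V'$, and $\Phi$ maps $V'$ into its interior. These three conditions can be confirmed in finite time, and they imply $P(d)>1/2$. Search for such a union while trying to confirm $P(d)<1/2$. Exactly one search ends.
\end{proof}

\section{Discussion}

We have shown that the undecidability of underfitting does not depend on a contrived learner, on exact arithmetic, or on a coincidence among real parameters. The hard datasets contain open sets, and they are hard for most initial weights and for a whole range of learning rates. A predictor that is never wrong must therefore leave a set of datasets of positive measure unanswered.

The result has limits. The features are so long that the learning rates are large relative to the data, and the weights grow doubly exponentially. Hardware with a bounded exponent would overflow. By Theorem~\ref{thm:bounded}, unbounded weights are the price of tolerating noise. Also, as in \cite{sehra}, our question is whether underfitting persists at all iterations. We do not claim that the loss stays small if noisy training continues after a fit is reached.

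Several questions remain. The squaring of magnitudes comes from the degree of our activation, and our proof does not apply to two-layer networks with the ordinary ReLU. It also uses the full batch at every iteration. Whether undecidability of this robust kind holds in those networks, or with random minibatches, is left open.

\section{Conclusion}

It is natural to hope that a learner of fixed size, trained with limited precision from a random start, is predictable at least in probability. For a standard two-layer network this hope fails: no algorithm can distinguish datasets that it will very probably fit from datasets that it will very probably never fit. Keeping the weights bounded restores decidability for outcomes that are stable under noise. Positive results on predicting underfitting should therefore begin with control of the weights' magnitude.

\begin{thebibliography}{99}
\bibitem{sehra} S.~Sehra, D.~Flores, and G.~D. Monta\~nez, ``Undecidability of underfitting in learning algorithms,'' arXiv preprint, Feb.\ 2021.
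\bibitem{bashir} D.~Bashir, G.~D. Monta\~nez, S.~Sehra, P.~Sandoval Segura, and J.~Lauw, ``An information-theoretic perspective on overfitting and underfitting,'' arXiv:2010.06076, 2020.
\bibitem{bendavid} S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff, ``Learnability can be undecidable,'' \emph{Nature Machine Intelligence}, vol.~1, pp.~44--48, 2019.
\bibitem{crw} V.~Chatziafratis, T.~Roughgarden, and J.~R. Wang, ``On the computational power of online gradient descent,'' in \emph{Proc.\ COLT}, 2019.
\bibitem{abbe} E.~Abbe and C.~Sandon, ``Poly-time universality and limitations of deep learning,'' arXiv:2001.02992, 2020.
\bibitem{welper} G.~Welper, ``Universality of gradient descent neural network training,'' arXiv:2007.13664, 2020.
\bibitem{siegelmann} H.~T. Siegelmann and E.~D. Sontag, ``On the computational power of neural nets,'' \emph{J.\ Comput.\ Syst.\ Sci.}, vol.~50, pp.~132--150, 1995.
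\bibitem{bournez} O.~Bournez, J.~Cohen, and A.~Wurm, ``Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification,'' arXiv:2611.02840, 2026.
\bibitem{maass} W.~Maass and P.~Orponen, ``On the effect of analog noise in discrete-time analog computations,'' \emph{Neural Computation}, vol.~10, pp.~1071--1095, 1998.
\bibitem{asarin} E.~Asarin and A.~Bouajjani, ``Perturbed Turing machines and hybrid systems,'' in \emph{Proc.\ LICS}, 2001.
\bibitem{braverman} M.~Braverman, A.~Grigo, and C.~Rojas, ``Noise vs computational intractability in dynamics,'' in \emph{Proc.\ ITCS}, 2012.
\bibitem{graca} D.~S. Gra\c{c}a, M.~L. Campagnolo, and J.~Buescu, ``Computability with polynomial differential equations,'' \emph{Adv.\ Appl.\ Math.}, vol.~40, pp.~330--349, 2008.
\bibitem{lefaucheux} E.~Lefaucheux, J.~Ouaknine, D.~Purser, and M.~Sharifi, ``Model checking linear dynamical systems under floating-point rounding,'' in \emph{Proc.\ TACAS}, 2023.
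\bibitem{primer} D.~R. So, W.~Ma\'nke, H.~Liu, Z.~Dai, N.~Shazeer, and Q.~V. Le, ``Primer: Searching for efficient transformers for language modeling,'' in \emph{Proc.\ NeurIPS}, 2021.
\bibitem{higham} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd~ed. SIAM, 2002.
\bibitem{minsky} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{spielman} D.~A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J.\ ACM}, vol.~51, pp.~385--463, 2004.
\end{thebibliography}

\end{document}
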